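# Spectral Clustering Using Multilinear SVD: A Short Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering extends to multi-way similarities through the multilinear singular value decomposition (SVD) of an affinity tensor. The main guarantee for this method, due to Ghoshdastidar and Dukkipati, is that at most a fraction $kn^{-2\alpha}$ of the nodes is misclustered when the affinities are close to ideal. In this paper, we give a short and self-contained proof of this bound. The true partition and the computed one are compared as projection matrices, and each misclustered node is charged to one row of their difference. No eigenvector bases are aligned and no centroids are located. We also show that one hypothesis of the published statement lacks a factor $2k/\epsilon$. The published proof needs this factor, and the statement is false without it. We prove the bound, with a better constant, once the factor is restored. We also prove it under the published hypotheses when the algorithm discards the diagonal of its Gram matrix.

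## Introduction

A spectral clustering algorithm embeds the data using a few leading eigenvectors and then runs $k$-means (Ng, Jordan, and Weiss 2002). When similarities are defined on $m$-tuples of points, the eigenvectors can be taken from a flattened affinity tensor (Govindu 2005; Chen and Lerman 2009). Ghoshdastidar and Dukkipati (2015, Proposition 4) bounded the fraction of nodes that such an algorithm misclusters.

However, their proof rests on several outside results. These are an eigen-gap estimate (Chen and Lerman 2009), Weyl's inequality, a form of the $\sin\Theta$ theorem (Davis and Kahan 1970) that aligns two eigenvector matrices by a rotation, and a lemma on $k$-means centroids (Rohe, Chatterjee, and Yu 2011).

The shortest general analyses that we know of also align the eigenvectors and then locate the centroids (Lei and Rinaldo 2015; Zhou and Amini 2018). To match the computed clusters one-to-one with the true ones, they further assume that the error is small relative to every cluster. Macgregor and Sun (2022) instead repair the matching through a case analysis, for almost balanced clusters. The work closest to ours compares partitions as subspaces. Bach and Jordan (2003) wrote the $k$-means cost as a distance between projections. Meilă (2006; 2012) used convexity arguments to bound the misclassification error by this distance, for partitions that are sufficiently close. Even, Giraud, and Verzelen (2024, Lemma 9) used a majority matching and a point-by-point count to bound the error by a related $\ell_1$ quantity. Our proof belongs to this second line of work. Its main simplification is a formula for the rows of the difference of the two projections, which bounds the error with no closeness or balance assumption.

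In this paper, **(1)** we prove the error bound using only counting, basic linear algebra and the min-max characterization of eigenvalues. **(2)** We show that the published statement cannot be proved verbatim, since its lower bound on $n$ admits a counterexample. Our version of that condition is equivalent to the inequality used in the published proof. Finally, **(3)** we show that the condition can be dropped altogether after a one-line change in the algorithm.

## Tensors and partitions

Let $\mathcal V=\{v_1,\ldots,v_n\}$ be divided into true clusters $C_1,\ldots,C_k$, the largest of which has size $n_{\max}$. The affinities form a symmetric tensor $\mathbf W$ of order $m\ge2$ and dimension $n$. Its flattening $\widehat W\in\mathbb R^{n\times n^{m-1}}$ has the entry $\mathbf W_{ii_2\ldots i_m}$ in row $i$ and column $(i_2,\ldots,i_m)$. The ideal tensor $\mathbf W^*$ has entry 1 when its $m$ indices are distinct and belong to one true cluster, and entry 0 otherwise. We write

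$$A=\widehat W\widehat W^T,\qquad A^*=\widehat{W^*}\widehat{W^*}^T .$$

The Euclidean, operator and Frobenius norms are denoted by $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The all-ones matrix is $J$, and $\mathbf 1_C$ is the indicator vector of a set $C$.

**Definition 1.** *The number of nodes misclustered by a partition $D_1,\ldots,D_k$ is*

$$\mathrm{Err}=\min_\sigma\sum_{j=1}^k|C_j\setminus D_{\sigma(j)}|,$$

*where $\sigma$ ranges over the permutations of $\{1,\ldots,k\}$.*

**Definition 2.** *The averaging matrix of a partition of $\mathcal V$ into $k$ non-empty clusters is the $n\times n$ matrix whose $i^{th}$ row is $\mathbf 1_C^T/|C|$, where $C$ is the cluster containing $v_i$.*

This matrix is the orthogonal projection, of rank $k$, onto the vectors that are constant on each cluster.

## Hypergraph partitioning algorithm

The method under study is the following.

---

**Algorithm 1** (Ghoshdastidar and Dukkipati 2015)

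**Given:** The tensor $\mathbf W$ and the number of clusters $k$.

1. Form $A=\widehat W\widehat W^T$.
2. Take orthonormal eigenvectors for the $k$ largest eigenvalues of $A$ as the columns of $U\in\mathbb R^{n\times k}$.
3. Return a partition $D_1,\ldots,D_k$ that minimizes the $k$-means cost of the rows of $U$.

---

As in the original analysis, Step 3 is taken to reach a global optimum. Since $U$ has at least $k$ distinct rows, no cluster of an optimum is empty.

If a partition has averaging matrix $R$, then the rows of $RU$ are the cluster means. Both $R$ and $UU^T$ are orthogonal projections of rank $k$, so the $k$-means cost of the partition is

$$\|U-RU\|_F^2=k-\operatorname{tr}(RUU^T)=\tfrac12\|R-UU^T\|_F^2 \tag{1}$$

(Zha et al. 2001; Bach and Jordan 2003). Thus Step 3 selects an averaging matrix nearest to $UU^T$.

## Perturbation analysis of the algorithm

We now state the error bound. Conditions 1 and 3 and the bound $kn^{-2\alpha}$ are exactly those of (Ghoshdastidar and Dukkipati 2015, Proposition 4). Condition 2 includes the restored factor $2k/\epsilon$, which is discussed in the next section.

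**Proposition 3.** *Suppose that, for some $\epsilon>0$ and $\alpha>0$,*

1. *every true cluster has at least $\max\left\{\frac{\epsilon n}{k},\,2m-1\right\}$ nodes,*
2. *$n\ge\frac{2k}{\epsilon}\sqrt{2(m-1)\left(\frac{2k}{\epsilon}-2k+2\right)^{m-2}}$, and*
3. *$\|A-A^*\|_2\le\frac1{16}\left(\frac{\epsilon}{2k}\right)^m n^{m-\alpha}$.*

*Then the output of Algorithm 1 satisfies*

$$\frac{\mathrm{Err}}{n}\le\frac{16}{49}\cdot\frac{n_{\max}}{n}\,kn^{-2\alpha}\le kn^{-2\alpha}.$$

*Proof.* Let $P$ and $Q$ be the averaging matrices of the true and the computed partitions. Put $t=\frac{\epsilon n}{2k}$ and $\eta=\|A-A^*\|_2$, so that $\eta\le t^mn^{-\alpha}/16$.

*Counting the errors.* Pair a true cluster $C$ with a computed cluster $D$ if $C\cap D$ contains more than half of each. No cluster is in two pairs, so the pairing extends to a permutation $\sigma$. A node $v_i$ misclustered under $\sigma$ lies in $C\cap D$ for some $C$ and $D$ that are not paired with each other. At least half of the larger of these sets lies outside the other, so $|C\triangle D|\ge|D|/2$. Hence the $i^{th}$ row of $P-Q$ has squared length

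$$\left\|\frac{\mathbf 1_C}{|C|}-\frac{\mathbf 1_D}{|D|}\right\|^2=\frac{|C|+|D|-2|C\cap D|}{|C||D|}=\frac{|C\triangle D|}{|C||D|}\ge\frac1{2n_{\max}}. \tag{2}$$

Since $Q$ is at least as near to $UU^T$ as $P$ is, the triangle inequality gives $\|P-Q\|_F\le2\|P-UU^T\|_F$. Summing (2) over the misclustered nodes and using (1), we obtain

$$\mathrm{Err}\le2n_{\max}\|P-Q\|_F^2\le16\,n_{\max}\|U-PU\|_F^2. \tag{3}$$

*The ideal matrix.* The entry $A^*_{ij}$ counts the columns of $\widehat{W^*}$ with a one in both rows $i$ and $j$. So $A^*$ is block diagonal, and by symmetry a cluster of size $s$ has a block of the form $d_sI+b_sJ$.

A row of $\widehat{W^*}$ in this cluster has $(s-1)\cdots(s-m+1)$ ones, each lying in a column with $s-m+1$ ones. By condition 1, the common row sum of the block is therefore at least $(s-m+1)^m\ge(s/2)^m\ge t^m$.

For $i\ne j$ in the cluster, $d_s=A^*_{ii}-A^*_{ij}$ counts the columns with a one in row $i$ and a zero in row $j$. The index of such a column is an $(m-1)$-tuple from the cluster that contains $j$, so $d_s\le(m-1)s^{m-2}$. Since $s\le n-(k-1)\frac{\epsilon n}{k}=t\left(\frac{2k}{\epsilon}-2k+2\right)$, condition 2 gives $d_s\le t^m/2$.

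Thus $A^*$ preserves the range of $P$, where its eigenvalues are at least $t^m$, and the kernel of $P$, where they are at most $t^m/2$.

*The perturbation.* Let $u$ be a column of $U$, with eigenvalue $\mu$. On the $k$-dimensional range of $P$ we have $x^TAx\ge(t^m-\eta)\|x\|^2$, so $\mu\ge t^m-\eta$ by the min-max principle. The vector $w=u-Pu$ lies in the kernel of $P$, and hence

$$\mu\|w\|^2=w^TAu=w^TA^*w+w^T(A-A^*)u\le\tfrac12t^m\|w\|^2+\eta\|w\|.$$

It follows that

$$\|u-Pu\|\le\frac{\eta}{t^m/2-\eta}\le\frac{n^{-\alpha}}{7}. \tag{4}$$

Summing over the $k$ columns gives $\|U-PU\|_F^2\le kn^{-2\alpha}/49$, and (3) completes the proof. □

The second part of the proof is a direct count for the spectrum computed by Chen and Lerman (2009). The third is the classical residual argument behind the $\sin\Theta$ theorem, which is needed here for only one vector at a time. The main saving is in (2). It replaces the choice of a rotation, the separation of the ideal rows, the analysis of the centroids and the separate argument that the labels can be matched. It holds for any two partitions into $k$ clusters, even when some true cluster is lost entirely.

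The tensor enters only in the second part. Let $A$ and $A^*$ be any symmetric matrices with $\|A-A^*\|_2\le\eta$. Suppose that $A^*$ preserves the range of $P$, and that its eigenvalues there exceed those on the kernel by at least $\delta>\eta$. The other two parts then show that Steps 2 and 3 of the algorithm satisfy

$$\mathrm{Err}\le16\,k\,n_{\max}\left(\frac{\eta}{\delta-\eta}\right)^2. \tag{5}$$

## Conditions and variants

This section relates Proposition 3 to the published statement. None of it is needed for the proof above.

### The centroid criterion

Following Rohe, Chatterjee, and Yu (2011), the published proof bounds a proxy for $\mathrm{Err}$. Let $U^*$ have columns $\mathbf 1_{C_j}/\sqrt{|C_j|}$. The proxy is the number of rows of $QU-U^*O$ of length at least $1/\sqrt{2n_{\max}}$, for a suitable orthogonal matrix $O$.

Our bound holds for this count too. Put $r=\|U-PU\|_F$, take an SVD $U^{*T}U=X\Sigma Y^T$, and let $O=XY^T$. Since $0\le\Sigma_{jj}\le1$,

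$$\|U-U^*O\|_F^2=2\sum_j(1-\Sigma_{jj})\le2\sum_j(1-\Sigma_{jj}^2)=2r^2.$$

Also $\|QU-U\|_F\le r$ by optimality. So the count is at most $2n_{\max}(1+\sqrt2)^2r^2\le16n_{\max}r^2$, as in (3).

Distinct rows of $U^*O$ are at least $\sqrt{2/n_{\max}}$ apart. If the count is zero, then no computed cluster meets two true clusters, and the recovery is exact.

### The lower bound on $n$

The published form of condition 2 is

$$n\ge\sqrt{2(m-1)\left(\tfrac{2k}{\epsilon}-2k+2\right)^{m-2}}. \tag{6}$$

It is invoked in equation (6) of (Ghoshdastidar and Dukkipati 2015) to obtain

$$\left(\tfrac{\epsilon n}{2k}\right)^m-(m-1)\left(n-\tfrac{k-1}{k}\epsilon n\right)^{m-2}\ge\tfrac12\left(\tfrac{\epsilon n}{2k}\right)^m,$$

where we have corrected an inverted fraction in the first term. Dividing by $t^{m-2}$ shows that this inequality is equivalent to condition 2 of Proposition 3. So Proposition 3 covers every case in which the published argument is valid. For fixed $k$, $m$ and $\epsilon$, both conditions hold for all large $n$, and the consistency of the algorithm is unaffected. The weaker condition (6), however, is not sufficient.

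**Proposition 4.** *Let $m=3$, $k=2$ and $n\ge26$. Let the true clusters have sizes $5$ and $n-5$, and let $\mathbf W=\mathbf W^*$. Then conditions 1 and 3 and inequality (6) hold with $\epsilon=10/n$ and $\alpha=1$. However, Algorithm 1 does not return the true partition, whichever leading eigenvectors it uses.*

*Proof.* Conditions 1 and 3 are immediate, and (6) reads $n^2\ge8n/5-8$, which is true.

The block of $A^*$ for a cluster of size $s$ has eigenvalue $(s-1)(s-2)^2$ on constant vectors, and $2(s-2)$ on vectors with zero sum. For $s=5$ these are $36$ and $6$. For $s=n-5$, both are at least $38$. So $U=[\pm h\;\;z]$, where $h$ is the normalized indicator of the large cluster and $z$ is a unit vector with zero sum, supported on that cluster. The true partition has $k$-means cost $1$.

Now let $R$ be the averaging matrix of a partition $\{S,\mathcal V\setminus S\}$. Its range contains the constant vectors, so $\|Rh\|^2\ge1-5/n$. Moreover,

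$$\|Rz\|^2=\Big(\sum_{v_i\in S}z_i\Big)^2\left(\frac1{|S|}+\frac1{n-|S|}\right).$$

This is at least $\|z\|_\infty^2$ when $S$ is a single node with largest $|z_i|$. It is at least $\|z\|_1^2/n$ when $S=\{v_i:z_i>0\}$. Since $\|z\|_\infty\|z\|_1\ge\|z\|^2=1$, one of the two choices gives $\|Rz\|^2\ge n^{-1/2}$. Its cost is

$$2-\|Rh\|^2-\|Rz\|^2\le1+\frac5n-\frac1{\sqrt n}<1,$$

so the true partition is not optimal. □

In this example the published statement allows at most $2/n<1$ misclustered nodes. It therefore fails both under Definition 1 and under the centroid criterion.

### Removing the diagonal

The failure above is caused by the term $d_sI$ in the block of the large cluster. This suggests removing the diagonal of $A$, a device also used in tensor methods for random hypergraphs (Ke, Shi, and Xia 2019). The published hypotheses then suffice, and the second of them is not needed.

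**Proposition 5.** *Suppose that conditions 1 and 3 of Proposition 3 hold. If the diagonal of $A$ is set to zero before Step 2 of Algorithm 1, then $\mathrm{Err}/n\le kn^{-2\alpha}$.*

*Proof.* Set the diagonal of $A^*$ to zero as well. Its blocks become $b_s(J-I)$, where $b_s=(s-2)\cdots(s-m)$. Its eigenvalues on the kernel of $P$ are negative. Since $s\ge2m-1\ge3m/2$, those on the range satisfy

$$(s-1)\cdots(s-m)\ge(s/2)^{m-1}(s/3)\ge\tfrac23t^m.$$

Removing the diagonal of $A-A^*$ at most doubles its operator norm. So (5) applies with $\delta=\frac23t^m$ and $\eta=\frac18t^mn^{-\alpha}$, and gives $\mathrm{Err}\le\frac{144}{169}\,k\,n_{\max}\,n^{-2\alpha}$. □

## Conclusion

We gave an elementary proof of the error bound for spectral clustering by multilinear SVD. Each leading eigenvector is nearly constant on the true clusters, $k$-means selects the nearest averaging matrix, and each misclustered node contributes at least $1/(2n_{\max})$ to the squared distance between the true and computed averaging matrices. We also showed that the published lower bound on $n$ is too weak. The stated error bound holds after restoring the missing factor, or after removing the diagonal of the Gram matrix.
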